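# One Certified Snapshot or Polynomially Many: Federated Learning with Hidden Uniform Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Average with Snapshot (FAST) counters arbitrary client participation by enforcing a uniformly random cohort, called a snapshot, in a fraction $q$ of the rounds. Enforcement is expensive, yet the FAST update never uses the knowledge of which rounds were snapshots. We ask how many snapshots the server must *certify* when uniform rounds also occur unannounced, with a known probability $q\le 1/2$. We work under FAST's non-convex assumptions, in unrestricted dimension, with $m$ anonymous clients per round and $K\ge2$ local steps. Participation in the remaining rounds may depend on the clients' computations. For accuracies $\epsilon$ below the heterogeneity level $\sigma_G$ and above the sampling error of one cohort, we determine the answer up to polylogarithmic factors, including logarithms of the number of rounds.

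Let $\sigma^2$ be the gradient variance, $L$ the smoothness constant and $\Delta$ the initial gap. Exactly one certified snapshot is needed if $qmK\epsilon^2\gg\sigma^2+\sigma_G^2$. The number is $\widetilde\Theta\big(1+L\Delta/(\epsilon^2\sqrt{1+qmK})\big)$ if $\sigma^2\ll qmK\epsilon^2\ll\sigma_G^2$, and $\widetilde\Theta(L\Delta/\epsilon^2)$ if $qmK\epsilon^2\ll\sigma^2$. The lower bounds cover all randomized algorithms. The matching algorithm uses polynomially many rounds but is not computationally efficient.

## 1 Introduction

In Federated Learning (FL), the server trains with whichever clients report, and these need not resemble the population. Without a condition on participation, the resulting bias cannot be removed (Wang et al., 2020; Yang et al., 2022). The FAST paper proposes a mild condition. With probability $q$ a round is a *snapshot*, whose $m$ clients are uniformly random. All other rounds are arbitrary, and no client is tracked. Under a restriction on $q$, that paper reports the rate $\mathcal O(1/\sqrt{mKR})$ after $R$ rounds.

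FAST enforces each snapshot by oversampling and waiting, and then averages it like any other round. This suggests an improvement. If representative rounds sometimes occur by themselves, the server might rely on them without knowing when they occur. We call such rounds ***hidden snapshots***, and we call the enforced ones ***certified snapshots***.

> **(Q1)**: When hidden snapshots occur with probability $q$, how many snapshots must be certified to find an $\epsilon$-stationary point?

We study $q\le1/2$, which includes all the fixed values $0.1,\dots,0.5$ tested for FAST. Put $\Gamma=L\Delta/\epsilon^2$. When one cohort can measure one gradient accurately, standard arguments place the answer between $1$ and $\mathcal O(\Gamma)$. Our contributions close this gap when participation may react to the current round:

- We prove polynomial lower bounds on the number of certified snapshots. They deteriorate only polylogarithmically with the number of uncertified rounds. Every client in the hard instance is honest and satisfies FAST's assumptions.
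- We give an algorithm with matching guarantees. Above a threshold, a single certified snapshot, taken in the last round, replaces the $\mathcal O(\Gamma)$ used by minibatch SGD.
- When $qK\ge1+\sigma^2/\sigma_G^2$, this threshold is $\epsilon^2\approx\sigma_G^2/m$. The lower bound below it holds even if each cohort is chosen before the round begins.

Table 1: Certified snapshots under reactive participation, for $q\le1/2$, $K\ge2$, $\Gamma>16$ and $\sigma_G^2/m+\sigma^2/(mK)\ll\epsilon^2\ll\sigma_G^2$.

| Source | Condition | Lower Bound | Upper Bound |
|---|---|---|---|
| Standard arguments | none | $1$ | $\mathcal O(\Gamma)$ |
| This work | $qmK\epsilon^2\gg\sigma^2+\sigma_G^2$ | $1$ | $1$ |
| This work | $\sigma^2\ll qmK\epsilon^2\ll\sigma_G^2$ | $\widetilde\Omega\big(1+\frac{\Gamma}{\sqrt{1+qmK}}\big)$ | $\widetilde{\mathcal O}\big(1+\frac{\Gamma}{\sqrt{1+qmK}}\big)$ |
| This work | $qmK\epsilon^2\ll\sigma^2$ | $\widetilde\Omega(\Gamma)$ | $\mathcal O(\Gamma)$ |

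## 2 Related Work

**Client Participation and Lower Bounds.** Wang & Ji (2022) analyze participation that balances out over time. Jiang et al. (2025) assign costs to different ways of selecting clients, with the server knowing which way it uses. The non-convex lower bounds of Carmon et al. (2020), Arjevani et al. (2023) and Patel et al. (2022) count every query or round. They do not bound the certified rounds when many other rounds are available.

**Learning from an Untrusted Majority.** Our question is an interactive form of the semi-verified model of Charikar et al. (2017), whose optimization results concern convex losses. The plan of computing a short list and then checking it with trusted data is theirs. LiD-FL (Liu et al., 2024) maintains a list of federated models. Its guarantee assumes strong convexity, identically distributed data and a validation oracle. Diakonikolas et al. (2024) list-decode stationary points under noise that is oblivious to the query point. FLTrust (Cao et al., 2021) consults trusted data in every iteration.

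**Comparison of Related Work.** Here the loss is non-convex, the bias may depend on the query, and answers from different rounds cannot be linked by identity. To our knowledge, no earlier result improves either side of the first row of Table 1. Borrowed techniques are credited where they are used.

## 3 The Impact of Hidden Snapshots in FL

We first define the model and then show what no algorithm can achieve in it.

### 3.1 Federated Learning with Hidden Snapshots

**Problem Formulation.** The objective is $F=\frac1M\sum_{i=1}^MF_i$ on $\mathbb R^d$, with $F(0)-\inf F\le\Delta$. Both $d$ and $M\ge m$ are unrestricted. We use FAST's assumptions.

**Assumption 1 (Smoothness)** *Every $\nabla F_i$ is $L$-Lipschitz.*

**Assumption 2 (Gradient Noise)** *Each oracle call by client $i$ uses fresh randomness and returns an unbiased estimate of $\nabla F_i(x)$ with variance at most $\sigma^2$.*

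**Assumption 3 (Dissimilarity)** *$\|\nabla F_i(x)-\nabla F(x)\|\le\sigma_G$ for all $i$ and $x$.*

**Rounds.** In each round the server issues $m$ *jobs*. A job is a deterministic rule for making at most $K$ adaptive oracle calls; the server supplies any random choices. Distinct clients execute the jobs. The server receives all oracle answers but no identities.

In a certified round, the clients are sampled uniformly without replacement. In an uncertified round, the same happens with probability $q$, independently and without notice. Otherwise a scheduler chooses the $m$ clients. The scheduler knows the instance and the past, and is of one of two kinds:

- A *non-reactive* scheduler chooses before seeing the jobs.
- A *reactive* scheduler sees every client's execution of every job and chooses which are delivered. This is a worst-case model of dropout that depends on the computation.

The server knows all parameters. An **$(R,S)$-algorithm** uses at most $R$ rounds, certifies at most $S$ of them, and outputs $\hat x$. It must satisfy $\Pr[\|\nabla F(\hat x)\|\le\epsilon]\ge3/4$ for every instance and scheduler. Schedulers are reactive unless stated otherwise.

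**Note.** Throughout, $0<q\le\frac12$ and $0<\epsilon<\frac14\min\{\sigma_G,\sqrt{L\Delta}\}$. We write
$$\Gamma=L\Delta/\epsilon^2,\qquad \bar m=\max\{1,\min\{m,qmK\}\}.$$
The letters $c,C$ denote absolute positive constants. The relation $A\ll B$ means $\Lambda^CA\le B$ for a sufficiently large $C$, and tildes hide powers of $\Lambda$. In Theorem 2, $\Lambda=\log(\Gamma/q)$. Elsewhere, $\Lambda=\log(\Gamma mKR/q)$.

### 3.2 Lower Bounds

The usual two-point argument from robust statistics shows that some certification is necessary.

**Proposition 1** *There is no $(R,0)$-algorithm for any $R$, even for non-reactive schedulers, exact gradients and strongly convex quadratics in one dimension.*

Probabilistic FAST with equal cohort sizes has the same iterates whether its snapshots are hidden or certified. Its restriction on $q$ therefore cannot be dropped. Our main lower bound shows when many certified snapshots are necessary.

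**Theorem 1** (Necessary Certified Snapshots). *Under Assumptions 1–3, suppose $\epsilon\ll\sigma_G$. Every $(R,S)$-algorithm satisfies the following.*

*(a) If $\epsilon^2\ll\sigma^2/(qmK)$, then $S+1=\widetilde\Omega(\Gamma)$.*

*(b) If $\epsilon^2\ll\sigma_G^2/\bar m$, then $S+1=\widetilde\Omega(\Gamma/\sqrt{\bar m})$, even with exact gradients.*

*(c) If $\epsilon^2\ll\sigma_G^2/m$, then $S+1=\widetilde\Omega(\Gamma/\sqrt m)$, even with exact gradients and non-reactive schedulers.*

The hard objective has small gradients only near a secret leaf of a binary tree, and each oracle call depends on only a constant number of tree nodes. The scheduler masks the next logarithmically many bits of the secret. Each certified snapshot lets the server advance by at most one such block.

## 4 Decode, Then Certify

We now describe the matching algorithm and state its guarantees.

### 4.1 Algorithm Description

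A *table* on a finite set $X$ is a map $h:X\to\mathbb R^d$, regarded as a guess for $\nabla F$. For $P\subseteq X$, put $\|h\|_P=\max_{x\in P}\|h(x)\|$. A table is *$r$-accurate* if $\|h-\nabla F\|_X\le r$. For a precision $\tau$, set
$$\ell=\lfloor2/q\rfloor,\quad k=2\lceil\log_2(2\ell)\rceil,\quad \rho=17k^2\tau,\quad\theta=5k\rho,\quad\eta=\theta/L.$$

Appendix A constructs three subroutines.

- **Decode** uses uncertified rounds to list at most $\ell$ tables on $X$, one of them $\rho$-accurate. Each round measures at most $4\ell$ points, however large $X$ is.
- **Round** maps such a list into itself and moves each table by at most $2k\rho$. Every subset of diameter at most $4\rho$ has at most $k$ images.
- **Select** uses one certified round to pick a $\theta$-accurate table from the list.

Following every table at every step would create exponentially many trajectories. Comparing entire trajectories at every step would accumulate too much error. We therefore make long comparisons rarely, using the indexing of a Fenwick tree. Let $t^-$ be $t$ with its lowest nonzero base-$k$ digit replaced by zero.

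The algorithm grows a rooted tree of points. Vertices are kept distinct even if their points coincide. For a descendant $y$ of $z$, define
$$I_h(z,y)=\sum_{x\to x'\text{ on the path from }z\text{ to }y}\langle h(x),x'-x\rangle .$$

At time $s$, Decode returns a list $H_s$ on the current tree $X_s$, and Round returns a map $c_s$. A *record* of time $t$ consists of a vertex and one label for each positive time in $t,t^-,(t^-)^-,\dots$. It is *compatible* with a table $h$ if, for each such time $s$, its label equals $c_s(h')$ for some $h'\in H_s$ with $\|h-h'\|_{X_s}\le2\rho$.

---

**Algorithm 1** One epoch of length $T$ from $x_0$

1. Set $X_1=\{x_0\}$. Create a record of time $0$ with vertex $x_0$ and no labels.
2. **For** $t=1,\dots,T$:
   - Compute $H_t=\mathrm{Decode}(X_t)$ and $c_t=\mathrm{Round}(H_t)$. ▶ Uncertified
   - For each $h\in H_t$ and each record of time $t^-$ compatible with $h$, append the label $g=c_t(h)$ to form a record of time $t$. Skip repeated label lists.
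   - For each new record, let $z$ be its parent record's vertex. Choose $y\in X_t$ minimizing $I_g(z,y)$ among the vertices at most $t-t^--1$ edges below $z$, including $z$.
   - Attach $y-\eta\,g(y)/\|g(y)\|$ to $y$ as the new record's vertex, using any unit direction if $g(y)=0$. Call the enlarged tree $X_{t+1}$.
3. Compute $h=\mathrm{Select}(\mathrm{Decode}(X_{T+1}))$. ▶ One certified round
4. If some vertex $x$ has $\|h(x)\|\le3\epsilon/4$, output it. Otherwise start a new epoch at the vertex minimizing $I_h(x_0,\cdot)$.

---

### 4.2 Convergence Analysis

**Theorem 2** (Sufficient Certified Snapshots). *Under Assumptions 1–3, there is an $(R,S)$-algorithm with $R\le(\Gamma/q)^C$ in each of the following cases.*

*(a) If $\epsilon^2\gg\sigma_G^2/\bar m+\sigma^2/(qmK)$, then $S=1$.*

*(b) If $K\ge2$ and $\epsilon^2\gg\sigma_G^2/m+\sigma^2/(qmK)$, then $S=\widetilde{\mathcal O}(1+\Gamma/\sqrt{\bar m})$.*

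*(c) If $\epsilon^2\gg\sigma_G^2/m+\sigma^2/(mK)$, then $S=\mathcal O(\Gamma)$.*

*These guarantees hold even if the non-snapshot rounds return arbitrary messages.*

Part (c) is the standard minibatch SGD bound (Ghadimi & Lan, 2013). Combining Proposition 1 with the two theorems answers (Q1).

**Corollary 1** *Let $K\ge2$, $R\ge(\Gamma/q)^C$ and $\sigma_G^2/m+\sigma^2/(mK)\ll\epsilon^2\ll\sigma_G^2$. The least $S$ for which an $(R,S)$-algorithm exists is*
$$
S^*=\begin{cases}
1,& qmK\epsilon^2\gg\sigma^2+\sigma_G^2,\\
\widetilde\Theta\big(1+\Gamma/\sqrt{1+qmK}\big),&\sigma^2\ll qmK\epsilon^2\ll\sigma_G^2,\\
\widetilde\Theta(\Gamma),& qmK\epsilon^2\ll\sigma^2.
\end{cases}
$$

In the middle case $qmK<m$, so $\bar m=\max\{1,qmK\}$.

**Corollary 2** *Let $qK\ge1+\sigma^2/\sigma_G^2$ and $R\ge(\Gamma/q)^C$. For either kind of scheduler, $S^*=1$ if $\epsilon^2\gg\sigma_G^2/m$, and $S^*=\widetilde\Omega(\Gamma/\sqrt m)$ if $\epsilon^2\ll\sigma_G^2/m$.*

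**Remark 1** Fix $L,\Delta,\sigma,\sigma_G$ and let $qmK\ge1$. With polylogarithmically many certified snapshots and $R\ge(\Gamma/q)^C$, the best achievable accuracy is $\epsilon^2=\widetilde\Theta(1/m+1/(qmK))$. Further rounds help only through $\log R$. Local steps compensate for rare hidden snapshots until $K$ reaches the mean snapshot interval $1/q$.

**Remark 2** These results are information-theoretic. Decode uses exponential server computation, and the hard instances have exponential dimension and a still larger population. In Theorem 1(a), the scheduler selects clients according to their realized gradient noise.

## 5 Conclusion

For $q\le1/2$ and reactive participation, we determined up to polylogarithmic factors how much snapshot enforcement can be avoided in the accuracy range of Corollary 1. The answer ranges from one certified snapshot to as many as minibatch SGD uses, and it is governed by $qmK\epsilon^2$. Efficient decoding, the optimal total number of rounds, and the full answer for non-reactive schedulers remain open.

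## A Proof of Theorems

### A.1 Lemmas

Let $\mathcal T$ be the tree of binary strings of length at most $D$. We write $u\preceq w$ if $u$ is a prefix of $w$. The longest common prefix is $u\wedge w$, and the parent of $u$ is $\pi(u)$.

**Lemma 1** (Tree Functions). *There are absolute constants $a,C_0$ with the following property. For $V\ge C_0\sqrt{\log(2D)}$, there are functions $f_u$, $u\in\mathcal T$, on a Euclidean space such that:*

*(i) $f_u$ is $CV$-Lipschitz and $CV^4$-smooth, and $f_u(0)-\inf f_u\le D$;*

*(ii) every point has a neighborhood on which all but at most $a$ of the functions $\phi_u=f_u-f_{\pi(u)}$ are constant;*

*(iii) for every $x$, at most $a$ leaves $v$ satisfy $\|\nabla f_v(x)\|<1/(36V)$.*

**Proof:**

*Step 1: moving points.* We use a variant of the tree embedding of Bourgain (1986). Let $\omega(s)$ equal $0$ for $s\le0$, $s^2/2$ on $[0,1]$, and $s-\frac12$ for $s\ge1$. Put
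$$\alpha(s)=\sqrt{(\omega(s)^2-\omega(s-1)^2)/2}.$$
This function is $C^1$ and piecewise $C^2$. It equals $s^2/\sqrt8$ on $[0,1]$, is positive on $[1,2]$, and equals $\sqrt{s-1}$ for $s\ge2$. With orthonormal vectors $e_u,e'_u$, define
$$p_u(t)=\sum_{\varnothing\ne w\preceq u}\alpha(t-|w|)e_w+\frac{\omega(t-|u|-1)}{\sqrt2}e'_u .$$
Summing squared derivatives shows that $\|\dot p_u\|\le V$ and that $\dot p_u$ is $C$-Lipschitz. For $u\ne w$, telescoping gives
$$d_t(u,w):=\|p_u(t)-p_w(t)\|=\omega(t-|u\wedge w|-1).$$
Thus $d_t$ satisfies the ultrametric inequality. Since $\omega\omega'\ge\omega-\frac12$, all $u,w$ satisfy
$$\langle p_u-p_w,\dot p_u-\dot p_w\rangle\ge\|p_u-p_w\|-\tfrac12.\tag{1}$$

For $x=(t,y)$, put $r_u=\|y-p_u(t)\|$ and
$$E_u=\min_{w\in\mathcal T}\max\{d_t(u,w),3r_w\},\qquad H_u=\min\{r_u^2/24,\,E_u\},\qquad g_u=H_u-\tfrac16\min\{t,D\}.$$
The triangle inequality and the choice $w=u$ give $\frac34r_u\le E_u\le3r_u$. Hence $H_u=r_u^2/24$ when $r_u\le18$, and $H_u=E_u$ when $r_u\ge72$. It follows that $g_u$ is $G$-Lipschitz with $G=CV$. Also, $g_u(0)=0$ and $g_u\ge-D/6$.

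Fix $\delta_0=c/V^3$ with $c$ small. On any ball of radius $2\delta_0$, the functions $t$ and $r_w$ are within $1/4$ of their values at the center.

*Step 2: smoothing.* Following Lasry & Lions (1986), put $\nu=\delta_0/(3G)$ and
$$\hat g_u(z)=\min_{x'}\Big\{g_u(x')+\frac{\|z-x'\|^2}{4\nu}\Big\},\qquad f_u(x)=\max_z\Big\{\hat g_u(z)-\frac{\|x-z\|^2}{2\nu}\Big\}.$$
Both functions are $G$-Lipschitz, and $\inf g_u\le f_u\le g_u$. The function $\|z\|^2/(2\nu)-\hat g_u(z)$ is $1/(2\nu)$-strongly convex. By conjugacy, $f_u+\|x\|^2/(2\nu)$ is convex and $2/\nu$-smooth. So $f_u$ is $1/\nu$-smooth, which proves (i).

The optimizers satisfy $\|z-x\|\le\nu G$ and $\|x'-z\|\le2\nu G$. Thus $f_u(x)$ depends only on the restriction of $g_u$ to $B(x,\delta_0)$. The construction also commutes with adding constants.

By Danskin's theorem, $\nabla f_u(x)=(z-x)/\nu$ is a convex combination of vectors $\xi=(z-x')/(2\nu)$, where $x'$ ranges over the minimizers. Each such vector satisfies
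$$g_u(x'+e)\ge g_u(x')+\langle\xi,e\rangle-\|e\|^2/(4\nu)\quad\text{for all }e.$$
Suppose that near $x'$, $g_u$ is a continuous selection from finitely many $C^1$ pieces that agree with it at $x'$. Taking directional limits and applying separation shows that $\xi$ lies in the convex hull of their gradients.

*Step 3: small gradients.* Write $\xi=(\xi_t,\xi_y)=\nabla f_v(x)$.

First suppose $r_v(x)\le17$ and $t<D-1$. Then $g_v=r_v^2/24-t/6$ on $B(x,\delta_0)$. Its derivative in the fixed direction $(1,\dot p_v(t))$ is at most $-\frac16+C\delta_0\le-\frac1{12}$ throughout this ball. Step 2 gives $\|\xi\|\ge1/(24V)$.

Next suppose $r_v(x)>17$. Then $H_v>10$ on the ball. An active piece of $H_v$ has gradient $(1,0)$, or gradient $\lambda\nabla r_w$ with $1\le\lambda\le6$ and $r_w(x)\ge3$. For such $w$, the map $\nabla r_w$ is $CV^2$-Lipschitz on the ball. Therefore
$$\xi=(\lambda_0-\kappa,0)+\zeta+e,\qquad\zeta=\sum_w\lambda_w\nabla r_w(x).$$
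Here all coefficients are nonnegative, $\kappa\le\frac16$ and $\|e\|\le CV^2\delta_0$. Moreover, $\lambda_0+\Sigma\ge1$, where $\Sigma=\sum_w\lambda_w$.

If $\Sigma>0$, put $Z=\sum_w\lambda_w/r_w\le\Sigma/3$. Let $p,p'$ be independent copies of $p_w(t)$, with $w$ drawn with probability $\lambda_w/(Zr_w)$, and let $\bar p=\mathbb Ep$. Then $\zeta_y=Z(y-\bar p)$. By (1) and Jensen's inequality,
$$\zeta_t+\langle\zeta_y,\mathbb E\dot p\rangle=\frac Z2\mathbb E\langle p-p',\dot p-\dot p'\rangle\ge\frac Z2\Big(\mathbb E\|p-\bar p\|-\frac12\Big)\ge\frac12\Big(\Sigma-\|\zeta_y\|-\frac\Sigma6\Big).$$
Hence $\zeta_t+2V\|\zeta_y\|\ge\Sigma/3$, which also holds if $\Sigma=0$. Consequently,
$$\xi_t+2V\|\xi_y\|\ge\tfrac13-\tfrac16-CV^3\delta_0\ge\tfrac1{12},$$
and $\|\xi\|\ge1/(36V)$.

A smaller gradient therefore requires $t\ge D-1$ and $r_v\le17$. Two leaves meeting these conditions have $d_t\le34$, so they share their first $D-37$ bits. This proves (iii).

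*Step 4: locality.* By Step 2, it suffices to count the nodes $u$ for which $H_u-H_{\pi(u)}$ is nonconstant on $\mathcal B=B(x,2\delta_0)$.

Let $w$ minimize $r_w(x)$, and define the function $b=3\max\{1,\min_{w'}r_{w'}\}$. At any point $(t',y')\in\mathcal B$, every $w'$ satisfies
$$d_{t'}(w,w')\le2r_{w'}+\tfrac12\le\max\{3r_{w'},3\}.$$
The ultrametric inequality then gives
$$\max\{E_u,3\}=\max\{d_{t'}(u,w),b\}\quad\text{on }\mathcal B.\tag{2}$$

If $|u|\ge t+1$, then $p_u=p_{\pi(u)}$ on $\mathcal B$ and the difference vanishes. There are only $\mathcal O(1)$ nodes with $|u|<t+1$ and $r_u(x)\le73$, because any two share a prefix of length at least $t-148$. Set aside these nodes, the node $w$, and the children of all of them.

For every remaining $u$ with $|u|<t+1$, equation (2) gives both $H_u$ and $H_{\pi(u)}$. These agree unless $u$ is a strict prefix of $w$. In that case their difference is
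$$\max\{t'-|u|-\tfrac32,b\}-\max\{t'-|u|-\tfrac12,b\}.$$
This is constant on $\mathcal B$ unless $\big|t-|u|-b(x)\big|\le3$, which leaves at most seven prefixes. This proves (ii). ∎

A *type* is a vector $s$ of signs indexed by the non-root nodes. Under the law $\mu_w$, the signs are independent with $\mathbb Es_u=\beta\,\mathbf 1[u\preceq w]$. A *read* of $u$ returns a fresh random sign with mean $\gamma s_u$, where $0<\gamma\le1$.

**Lemma 2** (Hiding). *Fix $w$ with $|w|+n\le D$, and let $\beta\le1/(4n^2)$. Consider $m$ deterministic adaptive procedures, each making at most $aK$ reads of its own independent type. Let $P$ be the law of their outcomes under $\mu_w$. For $z\in\{0,1\}^n$, let $P_z$ be the law under $\mu_{wz}$.*

*(i) For each single procedure, the likelihood ratio of $P_z$ to $P$ is at most $2$.*

*(ii) If $a\beta^2\gamma^2qmK\le1/(256n^3)$, there is a law $Q$ with $Q\ge qP_z$ for all $z$.*

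*(iii) If $\beta^2m\le1/(64n^3)$, there is a law $Q$ on $m$-tuples of types with $Q\ge q\mu_{wz}^{\otimes m}$ for all $z$.*

**Proof:** Let $U_z$ be the $n$ nodes after $w$ on the path to $wz$. Let $\hat s_{i,u}$ be the posterior mean of $s_u$ under $P$, given the outcome of procedure $i$. The likelihood of an outcome factors over nodes. The likelihood ratio for procedure $i$ is therefore
$$\prod_{u\in U_z}(1+\beta\hat s_{i,u})\le(1+\beta)^n\le2,$$
which proves (i).

Each posterior mean evolves as a martingale. A read changes only the mean $\hat s$ of the node being read. The increment is zero if $|\hat s|=1$, and otherwise has conditional variance
$$\gamma^2(1-\hat s^2)^2/(1-\gamma^2\hat s^2)\le\gamma^2.$$
For strict descendants $u$ of $w$, define $W_u=\beta^2\sum_i\mathbb E_P\hat s_{i,u}^2$. Then $\sum_uW_u\le a\beta^2\gamma^2mK$. Call $u$ *heavy* if $W_u>1/(64n^3)$. Under the hypothesis of (ii), the number $j$ of heavy nodes is less than $1/(4q)$.

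Group the strings $z$ by the set $B$ of heavy nodes in $U_z$. A nonempty $B$ is determined by its deepest node, so there are at most $1+j$ groups. Let $P_B$ be the outcome law obtained from $\mu_w$ by also giving mean $\beta$ to the nodes of $B$. Within this group,
$$\frac{P_z}{P_B}=\prod_i(1+Y_i),\qquad1+Y_i=\prod_{u\in U_z\setminus B}(1+\beta\hat s_{i,u}).$$
Under $P_B$, the $Y_i$ are independent and centered, and
$$|Y_i|\le2\beta\sum_{u\in U_z\setminus B}|\hat s_{i,u}|\le\frac1{2n}.$$
Each procedure's marginal under $P_B$ is at most twice its marginal under $P$. Cauchy–Schwarz therefore gives
$$\sum_i\mathbb E_{P_B}Y_i^2\le8n\sum_{u\in U_z\setminus B}W_u\le\frac1{8n}.$$
Since $1+y\le e^y\le1+y+y^2$ for $|y|\le1$, we obtain $\mathbb E_{P_B}(P_z/P_B)^{2n}\le e^{n/2}$. Taking the maximum over the group,
$$\mathbb E_{P_B}\max_z(P_z/P_B)\le(2^ne^{n/2})^{1/(2n)}<2.$$
The pointwise maximum of all the $P_z$ thus has total mass at most $2(1+j)\le\max\{2,4j\}\le1/q$. Its normalization, the distribution of Shtarkov (1987), is the required $Q$.

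For (iii), repeat the argument with the entire type as the outcome. Then $W_u=\beta^2m$, so no node is heavy. ∎

The next lemma is an approximate version of a theorem of Bondy (1972). Its proof uses the girth argument of Althöfer et al. (1993).

**Lemma 3** (Witness Points). *For any set of at most $2\ell$ tables on $X$ and any $r>0$, there is $P\subseteq X$ with $|P|\le4\ell$ such that, for all pairs in the set,*
$$\|h-h'\|_P\le r\ \Longrightarrow\ \|h-h'\|_X\le kr.$$

**Proof:** Start with $P=\varnothing$. While some pair violates the implication, join it by an edge and add to $P$ a point where the pair differs by more than $kr$. No pair is chosen twice.

In any cycle, consider the point added for the earliest edge. Every other edge of the cycle differs there by at most $r$. The cycle therefore has more than $k+1$ edges.

A graph with at most $2\ell$ vertices and at least $4\ell$ edges has a subgraph of minimum degree three. Breadth-first search in that subgraph finds a cycle of length at most $2\lceil\log_2(2\ell)\rceil=k$. Hence fewer than $4\ell$ points are added. ∎

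**Lemma 4** (Round). *For any set $H$ of at most $\ell$ tables, there is a map $H\to H$ that moves each table by at most $2k\rho$ and gives every subset of diameter at most $4\rho$ at most $k$ images.*

**Proof:** We use the ball carving of Awerbuch & Peleg (1990). Begin a pass with $U$ equal to the set of unassigned tables. Pick $h\in U$ and the least integer $j\ge0$ such that
$$|U\cap B(h,4\rho(j+1))|\le2|U\cap B(h,4\rho j)|.$$
Then $j\le\log_2\ell$. Map the tables of $U$ in the inner ball to $h$, remove the outer ball from $U$, and repeat until $U$ is empty.

Each pass assigns at least half of the unassigned tables, so at most $k$ passes occur. Clusters from the same pass are more than $4\rho$ apart. ∎

**Lemma 5** (Measurement). *Let $|P|\le J$, $0<\delta\le1/2$ and $mK\ge CJ\log(J/\delta)$. With probability at least $1-\delta$, one snapshot estimates $\nabla F$ at every point of $P$ with error at most*
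$$C\log(J/\delta)\sqrt{\frac{\sigma_G^2}m+\frac{J(\sigma_G^2+\sigma^2)}{mK}}.$$
*If $K\ge2$ and $P\subseteq B(x_0,\varrho)$, the same bound holds for $\nabla F(\cdot)-\nabla F(x_0)$, with $L\varrho$ in place of $\sigma_G$.*

**Proof:** We use median-of-means. Give each point $b=\lceil C\log(J/\delta)\rceil$ blocks of $n=\lfloor mK/(Jb)\rfloor$ calls. If $n>m$, round it down to a multiple of $m$. Deal the calls cyclically to the jobs. Each block is then spread evenly over $n'=\min\{m,n\}$ uniformly sampled clients.

The norm of a block's client-sampling error has mean at most $\sigma_G/\sqrt{n'}$. Exposing its clients one at a time gives martingale increments of size $\mathcal O(\sigma_G/n')$. By Azuma's inequality, all these errors are at most $C\sigma_G\sqrt{b/n'}$, except with probability $\delta/2$.

Given the cohort, the blocks have independent oracle errors. Each is at most $2\sigma/\sqrt n$ with probability at least $3/4$. Except with probability $\delta/2$, more than half of the blocks of every point meet this bound.

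For each point, return the block mean that centers the smallest ball containing more than half of its block means. This loses a factor of at most three. For differences, pair each call with a call at $x_0$ by the same client. The dissimilarity is then at most $2L\varrho$, and the variance is at most $2\sigma^2$. ∎

### A.2 Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1:** Let $b=\frac12\min\{\sigma_G,\sqrt{L\Delta}\}$. Population $\pm$ has $3m$ clients with loss $Lx^2/2\pm bx$ and $m$ clients with the opposite sign. Both populations satisfy the assumptions. Their gradients are $Lx\pm b/2$, so they have no common $\epsilon$-stationary point.

Let $P_\pm$ be the laws of the losses in a snapshot. In population $\pm$, the scheduler samples from
$$\frac{(\frac12-q)P_\pm+\frac12P_\mp}{1-q}.$$
This is possible because each loss is held by at least $m$ clients. Every round then has law $(P_++P_-)/2$ in both populations. One of the two success probabilities is therefore at most $1/2$. ∎

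**Proof of Theorem 1:**

*Parameters.* Put $n=\lceil\log_2(20amKR)\rceil$, $D=(S+1)n$ and $V=C_0\sqrt{\log(2\Gamma)}$. Let $\beta=1/\lceil Cn^2\sqrt{m'}\rceil$, with the following choices:

- For (a), $m'=1$ and $\gamma^{-2}=\max\{1,qmK\}$.
- For (b), $m'=\bar m$ and $\gamma=1$.
- For (c), $m'=m$ and $\gamma=1$.

Lemma 2(iii) applies in case (c), and in case (b) when $\bar m=m$. Lemma 2(ii) applies in the other cases. We show that no $(R,S)$-algorithm exists if
$$D\le c\beta\Gamma/V^6.\tag{3}$$
This gives all three bounds. Under (3) we have $D\le\Gamma$, so Lemma 1 applies.

*Instances.* Put $A=37V\epsilon$ and $\lambda=CV^5\epsilon/(\beta L)$. A client of type $s$ has loss
$$F^s(x)=A\lambda\Big(f_\varnothing+\beta^{-1}\sum_us_u\phi_u\Big)(x/\lambda).$$
For a leaf $v$, take a population whose type frequencies are exactly $\mu_v$. Since $\beta$ is rational, arbitrarily large finite populations of this kind exist, with the same size for all $v$. Every type occurs in each of them. By telescoping, the average loss is $F(x)=A\lambda f_v(x/\lambda)$.

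By Lemma 1(i) and (ii), every client is $L$-smooth and the dissimilarity is at most $CV^2\epsilon/\beta\le\sigma_G$. By (3), the initial gap is at most $A\lambda D\le\Delta$. By Lemma 1(iii), any point is $\epsilon$-stationary for at most $a$ leaves.

At $x$, the oracle reads the at most $a$ nodes with $\nabla\phi_u(x/\lambda)\ne0$. In the gradient formula, it replaces each $s_u$ by the read divided by $\gamma$. This oracle is unbiased, and it is exact if $\gamma=1$. Otherwise we are in case (a), and its variance is at most $CV^4\epsilon^2/(\beta\gamma)^2\le\sigma^2$. We reveal all reads to the server. Each job is then a procedure as in Lemma 2.

*Scheduler.* Choose $v=z_1\cdots z_{S+1}$ uniformly, where each block has $n$ bits. A round belongs to phase $j$ if exactly $j-1$ certified rounds precede it. In that phase, put $w=z_1\cdots z_{j-1}$ and take $Q$ from Lemma 2.

Under Lemma 2(iii), the scheduler draws types from $(Q-q\mu_{wz_j}^{\otimes m})/(1-q)$ and chooses clients of those types. This rule is non-reactive. Under Lemma 2(ii), it draws outcomes from $(Q-qP_{z_j})/(1-q)$ and delivers distinct clients that produced them.

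There are only finitely many read procedures. As $M\to\infty$, every feasible outcome of every job is produced by at least $m$ clients, with probability tending to one uniformly. Sampling without replacement also converges in total variation to independent sampling. For large $M$, we may therefore assume exact scheduling and independent snapshot types, at a total cost of $1/10$ in probability.

*Indistinguishability.* Consider an ideal experiment in which every snapshot of phase $j$ uses $\mu_{wz_j}$ in place of $\mu_v$. An uncertified round then has law $Q$, which depends only on $w$ and the jobs. The probability of any history containing $j-1$ certified rounds thus depends on $v$ only through $w$. Given that history and $w$, the blocks $z_j,\dots,z_{S+1}$ are uniform. In particular, the output succeeds with probability at most $a2^{-n}\le1/10$.

A real snapshot and an ideal snapshot can be coupled to agree unless some job reads a strict descendant of $wz_j$. By Lemma 2(i), each job does so with at most twice the probability that it has under $P$. The law $P$ does not depend on $z_j$, and each read lies below $wz_j$ for at most one value of $z_j$. Averaging over $z_j$, the coupling fails with probability at most $2amK2^{-n}$ per round, and at most $1/10$ in total.

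The real success probability, averaged over $v$ and the server's randomness, is at most $3/10$. Some leaf therefore defeats the algorithm. ∎

### A.3 Proof of Theorem 2

**Proof:** In Steps 1–4, assume that a snapshot measures $\nabla F$ on any $4\ell$ points to error $\tau/2$, with failure probability at most $\delta$. Step 5 verifies this assumption.

*Step 1: probes.* To *probe* a set $P$ with $|P|\le4\ell$, repeat its measurement in $n_0=\lceil8q^{-1}\log(1/\delta)\rceil$ uncertified rounds. Except with probability $(n_0+1)\delta$, at least $qn_0/2$ of the returned tables are $\tau/2$-accurate.

While some ball of radius $\tau/2$ contains at least $qn_0/2$ of the remaining tables, list its center and remove those tables. At most $\ell$ centers are listed. Some accurate table must be removed, since otherwise the ball around $\nabla F$ would still qualify. Hence one listed center is $\tau$-accurate on $P$.

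From now on, assume that all probes and certified measurements succeed. If a failure makes a list empty or exhausts a budget, the algorithm stops.

*Step 2: Decode.* Let $|X|=n$ and $N=2\ell$. Probe each point separately, and let $\mathcal V$ be the product of the resulting lists. It has at most $\ell^n$ tables and contains a $\tau$-accurate table $h^*$. Put $\mathcal W=\varnothing$ and $\alpha=(n+1)^{-4}/8$. Repeat the following until $\mathcal V$ is empty.

- If some $h\in\mathcal V$ has at least an $N^{-2}$ fraction of $\mathcal V$ within distance $4k\tau$, add $h$ to $\mathcal W$ and delete those tables from $\mathcal V$.
- Otherwise choose $P$, with $|P|\le2N$, such that any $\ell$ balls of radius $2\tau$ in $\|\cdot\|_P$ miss more than an $\alpha$ fraction of $\mathcal V$. Probe $P$. Delete every table that is farther than $2\tau$ on $P$ from all listed centers.

We show that the set $P$ exists. Suppose not. For each $P$, fix $\ell$ such balls whose uncovered set $\mathcal E_P$ contains at most an $\alpha$ fraction of $\mathcal V$. Draw $N$ tables independently and uniformly from $\mathcal V$. Since the first case does not apply, they are pairwise more than $4k\tau$ apart with probability greater than $1/2$. The probability that at least $N/2$ of them lie in a single $\mathcal E_P$ is at most
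$$(n+1)^{2N}2^N\alpha^{N/2}=2^{-N/2}<\tfrac12.$$
Fix a sample that is separated and avoids this last event. Lemma 3 gives a set $P$ on which its tables are pairwise more than $4\tau$ apart. Each ball contains at most one of them, so at least $N-\ell=N/2$ lie in $\mathcal E_P$. This is a contradiction.

The loop ends after $\mathcal O((n^4+\ell^2)n\log\ell)$ iterations. Only the first case can delete $h^*$, so $\mathcal W$ contains a $5k\tau$-accurate table.

We next shorten $\mathcal W$. While it contains $\ell+1$ tables that are pairwise more than $12k^2\tau$ apart, apply Lemma 3 to them with $r=12k\tau$ and probe the resulting set $P$. Delete the tables that are farther than $6k\tau$ on $P$ from all listed centers. At least one table is deleted, and the accurate table survives.

Finally, return a maximal subset of $\mathcal W$ with pairwise distances above $12k^2\tau$. It has at most $\ell$ members. One of them has error at most $12k^2\tau+5k\tau\le\rho$.

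*Step 3: Select.* Apply Lemma 3 to the list with $r=4\rho$. Measure the resulting set $P$ in a certified round, and choose the listed table closest to the measurement on $P$. On $P$, it is within $4\rho$ of the $\rho$-accurate table. Its error on $X$ is therefore at most $4k\rho+\rho\le\theta$.

*Step 4: one epoch.* For each $h\in H_t$, Lemma 4 allows at most $k$ compatible labels at any earlier time. The number $t^-$ has at most $\log_kT$ nonzero digits. Thus at most $\ell T$ records are created at time $t$, and the tree has at most $1+\ell T^2$ vertices. A vertex created at time $t$ has depth at most $t$.

Choose a $\rho$-accurate table $h_t^*\in H_t$ for every $t$. For $s\le t$, we have $\|h_t^*-h_s^*\|_{X_s}\le2\rho$. By induction, the record with labels $c_t(h_t^*),c_{t^-}(h_{t^-}^*),\dots$ is created. Call its vertex $z_t$, and put $z_0=x_0$. By Lemma 4, all its labels are $\theta$-accurate.

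For any $\theta$-accurate table $g$ and any path of at most $j$ edges, smoothness gives
$$|I_g(z,y)-F(y)+F(z)|\le j(\theta\eta+L\eta^2/2)\le2j\theta\eta.\tag{4}$$

Iterating $s\mapsto s^-$ from $t-1$ reaches $t^-$. Each $z_s$ lies at most $s-s^-$ edges below $z_{s^-}$. Hence $z_{t-1}$ is an admissible choice of $y$ when $z_t$ is created. By (4), the chosen $y$ satisfies
$$F(y)\le F(z_{t-1})+4\theta\eta(t-t^--1).$$
The step from $y$ decreases $F$ by at least $\eta(\|\nabla F(y)\|-2\theta)-\theta\eta/2$.

Assume that
$$\theta\le\frac{\epsilon}{32k(1+\log_kT)}.\tag{5}$$
Any output in line 4 is then $\epsilon$-stationary. If the epoch gives no output, every vertex has gradient norm at least $\epsilon/2$. In that case,
$$F(z_t)\le F(z_{t-1})-\eta\epsilon/2+4\theta\eta(t-t^-).$$
At most $T/k^j$ times have their lowest nonzero digit in position $j$, and each has $t-t^-\le k^{j+1}$. Therefore $\sum_{t\le T}(t-t^-)\le kT(1+\log_kT)$, and (5) gives
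$$F(z_T)\le F(x_0)-\tfrac38T\eta\epsilon.$$
By (4), the next starting point has value at most
$$F(z_T)+4T\theta\eta\le F(x_0)-\tfrac14T\eta\epsilon.$$
Start the first epoch at $0$, and put $T_0=4L\Delta/(\theta\epsilon)$. At most $T_0/T$ epochs can end without an output.

*Step 5: parameters.* Take $\theta=\epsilon/(C\Lambda^2)$. Then $T_0=\mathcal O(\Gamma\Lambda^2)$ and $\tau=\Omega(\epsilon/\Lambda^5)$, and (5) holds for all $T\le T_0+1$. The number of rounds is at most $(\Gamma/q)^C\log(1/\delta)$. Choose $\delta$ to be a sufficiently high fixed power of $q/\Gamma$. The total failure probability is then at most $1/4$, and $\log(4\ell/\delta)=\mathcal O(\Lambda)$.

For (a), the hypothesis and $\epsilon<\sigma_G$ imply $qmK\ge\bar m\gg1$. Lemma 5 with $J=4\ell$ gives error
$$C\Lambda\sqrt{\sigma_G^2/\bar m+\sigma^2/(qmK)}\le\tau/2.$$
With $T=\lfloor T_0\rfloor+1$, the first epoch produces an output. It uses exactly one certified round.

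For (b), we may assume $\bar m\ge\Lambda^C$, since otherwise part (c) gives the claimed bound. We use an anchor gradient as in Johnson & Zhang (2013). Each epoch begins with an extra certified round that measures $\nabla F(x_0)$ to error $\tau/4$, by Lemma 5 with $J=1$.

Every vertex lies within $T\eta$ of $x_0$. The second part of Lemma 5 therefore measures gradient differences to error
$$C\Lambda\sqrt{T^2\theta^2/\bar m+\sigma^2/(qmK)}.$$
This is at most $\tau/4$ for $T=\min\{\lfloor T_0\rfloor+1,\lfloor c\sqrt{\bar m}/\Lambda^4\rfloor\}$. Adding the anchor gives the required measurements. Hence
$$S\le2(1+T_0/T)=\widetilde{\mathcal O}(1+\Gamma/\sqrt{\bar m}).$$

For (c), certify every round and run minibatch SGD with step size $1/L$. The descent lemma gives
$$\frac1S\sum_{r<S}\mathbb E\|\nabla F(x_r)\|^2\le\frac{2L\Delta}S+\frac{\sigma_G^2}m+\frac{\sigma^2}{mK}.$$
For $S=\lceil16\Gamma\rceil$, the right side is at most $\epsilon^2/4$. By Markov's inequality, a uniformly random iterate succeeds with probability at least $3/4$. ∎
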